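# Which POMDPs Can Transformers Solve? A Trichotomy and an Exact Return Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu et al. (2024) embed hard regular languages in POMDPs and conclude that Transformers cannot solve POMDPs in general. A policy, however, reads its own past actions and can use them as memory. With this feedback their hard instances become easy. We determine what remains hard, for every POMDP with finitely many reachable beliefs.

For optimal play we prove a decidable trichotomy: the task is in AC⁰, in ACC⁰ but not AC⁰, or NC¹-hard. Unless TC⁰ = NC¹, whenever polynomial-size Transformers fit such a POMDP with polynomially small error, one fixed gated linear RNN solves it exactly at all lengths. For long episodes with a terminal reward, we give a formula for the best expected return of constant-depth policies. It is unconditional for AC⁰ and holds for TC⁰ under a subexponential form of TC⁰ ≠ NC¹.

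## 1 Introduction

An agent under partial observability usually passes its history through a sequence model. Lu et al. (2024) asked whether a Transformer can serve as that model. They turned each regular language $L$ into a POMDP $\mathcal M^L$, in which the agent watches a word and, after an end marker #, must accept or reject it. They also proposed sorting POMDPs into three levels of circuit complexity, by analogy with languages.

The analogy omits the agent's actions. Before the marker, both actions in $\mathcal M^L$ are harmless, so the agent can use them to record the automaton's state. The lower bound of Lu et al. (their Theorem 4.4) applies to models that are not shown past actions, as in their regular-language experiments. It does not extend to the history-dependent policies in their definition of a POMDP.

In general, which actions are harmless depends on the state being tracked. The agent may also avoid difficult regions, or act correctly without knowing the state. This leaves the question: *which POMDPs can a constant-depth model solve when it helps write its own input, and how much does it lose on the others?*

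We make three contributions.

- We prove a decidable three-level classification of optimal control. Its lower bounds cover nonuniform, randomized and slightly erroneous policies (Theorem 4.2).
- We determine the limiting expected return of constant-depth policies in long episodes (Theorem 4.5).
- We show that, in our setting, fitting by Transformers implies exact length generalization by a gated diagonal linear RNN (Corollary 5.1).

## 2 Related Work

**Limits of sequence models.** Log-precision Transformers and diagonal linear RNNs lie in TC⁰ (Merrill & Sabharwal, 2023; Merrill et al., 2024). Their ability to track automata is governed by solvability of groups (Liu et al., 2023; Shakerinava et al., 2026; Petty et al., 2026). This rests on the classification of regular languages by Barrington et al. (1992), which Theorem 4.2 extends to control. An unconstrained chain of thought removes the limitation (Li et al., 2024). In a POMDP, the environment constrains what may be written.

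**Memory in POMDPs.** Peshkin et al. (1999) give agents extra actions that write to memory. Chatterjee et al. (2022) prove that finite memory is nearly optimal for long-run average reward. Zhao et al. (2026) construct linear filters for special transition structures. These works do not classify the circuit complexity of control.

**Algebraic tools.** Our closure operation adapts the pointlike sets of Henckell (1988) and van Gool & Steinberg (2019). Lemma B.1 is a variant of the latter's flows and of the ordered-monoid approximants of Colcombet et al. (2022), with an induction in the style of Wilke (1999). Rabinovich & Thomas (2007) study strategies definable in the same logic as the objective. We also use Kilian's (1988) randomization of group products. The fibres of Section 4.2 are the familiar minimal images of automata theory.

## 3 Preliminaries

**Policies.** Let $A$ and $\Omega$ be the finite action and observation sets, and put $\Sigma=A\times\Omega$. Observed rewards are part of the observation, and an initial observation is delivered by a dummy step. A deterministic policy is a map $\pi:\Sigma^*\to A$. A word is a *play* of $\pi$ if each of its actions is the one $\pi$ chooses on the preceding prefix.

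**Circuits.** All circuit classes are nonuniform. An AC⁰ or TC⁰ *policy family* has, for each horizon $n$, circuits of constant depth and size $n^{O(1)}$ that compute the action on histories shorter than $n$. Random bits are allowed and may be shared across the episode.

**Regular POMDPs.** Fix a discount in $(0,1)$. A word is *bad* if it has a prefix $w(a,o)$ such that $w$ is a feasible history and $a$ is not optimal after $w$. A deterministic policy is optimal exactly when it has no bad play.

Call the POMDP *regular* if its bad words form a regular language. We then fix a complete automaton with states $Q$, initial state $q_0$ and an absorbing state $\bot$ reached exactly by the bad words.

Every POMDP with finitely many reachable beliefs is regular. For rational data, the automaton is found by solving a finite MDP. This class contains every $\mathcal M^L$, all regular decision processes, and all deterministic POMDPs with a random initial state.

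A policy family *fits* the POMDP if, for some $\varepsilon>0$ and all large $n$, its play against any fixed sequence of $n$ observations is bad with probability at most $n^{-\varepsilon}$.

**Groups and controllers.** Throughout, $\mathbf H$ is either the class of trivial groups or the class of finite solvable groups. Let $\ker G$ be $G$ in the first case, and the last term of the derived series of $G$ in the second. Call $G$ *$\mathbf H$-perfect* if $\ker G=G$. The subgroup $\ker G$ is characteristic and $\mathbf H$-perfect, and $G/\ker G\in\mathbf H$.

A finite deterministic automaton, possibly partial, is an *$\mathbf H$-automaton* if, for every set of states, the permutations of that set induced by words form a group in $\mathbf H$. We say *aperiodic* and *solvable* for the two cases.

An *arena* is an automaton over $\Sigma$ in which each state $p$ has a nonempty action set $A(p)$, and $p\cdot(a,o)$ is defined exactly when $a\in A(p)$. The state is *forced* if $|A(p)|=1$ and *free* otherwise. A *controller* is an arena with only forced states. It is *clocked* if its observations also report the time modulo a fixed integer.

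## 4 The Power of Transformers in Partially Observable RL

### 4.1 Optimal Play: Three Levels

An agent may know only a set $X\subseteq Q$ containing the true state. Let $\mathcal W$ be a family of subsets of $Q\setminus\{\bot\}$, closed under taking subsets. It represents the uncertainty the agent can afford.

An action $a$ is *allowed* at $X$ if $X\cdot(a,o)\in\mathcal W$ for every $o$. For $x=(a,o)$, define a map on subsets of $Q$, written on the right:

$$
Xf_x=\begin{cases}X\cdot x&\text{if no action other than $a$ is allowed at $X$},\\ \emptyset&\text{otherwise.}\end{cases}
$$

These maps are monotone and fix $\emptyset$. They follow the agent for as long as it has no choice.

Let $f_w$ be their composition along a word $w$, and let $F_\ell=\{f_w:|w|=\ell\}$. The sets $F_\ell$ are the powers of $F_1$ in a finite semigroup, so there is a least $d\ge1$ with $F_d=F_{2d}$. Let $\mathrm{Sat}_{\mathbf H}(\mathcal W)$ be the smallest semigroup of maps that contains $F_d$ and, with each $\mathbf H$-perfect subgroup $G$, contains the map

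$$
\textstyle\bigcup G:\ X\mapsto\bigcup_{g\in G}Xg .
$$

The identity of such a subgroup may be any idempotent.

**Definition 4.1.** The family $\mathcal W$ is an *$\mathbf H$-certificate* if $\{q_0\}\in\mathcal W$, and every $f_x$ and every element of $\mathrm{Sat}_{\mathbf H}(\mathcal W)$ maps $\mathcal W$ into itself.

Every aperiodic certificate is also a solvable certificate.

**Theorem 4.2.** *Every regular POMDP lies at exactly one of the following levels, and the level is computable from its automaton.*

1. *It has an aperiodic certificate. Then a clocked aperiodic controller is optimal, and this policy is in AC⁰.*
2. *It has a solvable certificate but no aperiodic one. Then a solvable controller is optimal, and this policy is in ACC⁰. No AC⁰ family fits.*
3. *It has no solvable certificate. Then an optimal policy lies in NC¹, and every fitting family is NC¹-hard under nonuniform TC⁰ Turing reductions.*

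**Proof idea.** Given a certificate, an $\mathbf H$-automaton maintains a safe overestimate of the state during forced steps. At free steps the agent writes its memory into its actions. A reader does not know which steps were free, so the agent first plays actions that refute rival readings of the history.

Conversely, suppose a policy cannot distinguish random group products. The sets from which it plays safely after suitable random prefixes then form a certificate. Appendices B.1 and B.2 give the details.

The proof uses only the regularity of the bad words and the existence of a policy that avoids them. It therefore also covers avoiding unsafe states in any finite POMDP where that is possible, by tracking belief supports. For discounted optimality, some restriction is necessary.

**Proposition 4.3.** *It is undecidable whether a finite rational POMDP has an optimal policy in AC⁰. The same holds for TC⁰ if TC⁰ ≠ NC¹.*

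### 4.2 Expected Return: The Exact Loss

Theorem 4.2 quantifies over all observation sequences. We now average under the POMDP's own law.

Let $Q$ now be the finite set of reachable beliefs. An episode lasts $n$ steps and pays a terminal reward $R(q_n)\in[0,1]$. For $B\subseteq Q$, let $V_k(B)$ be the unrestricted optimal $k$-step return when the initial element of $Q$ is uniform on $B$ and hidden from the agent.

An *end component* of the belief MDP is a set of states and actions that is closed and strongly connected. The maximal ones are disjoint, and we call their actions *staying*. A maximal component $C$ is *rigid* if each of its states has just one staying action.

Let $\sigma_C$ choose uniformly among staying actions, with one exception. If $C$ is not rigid, one state with a choice uses a fixed nonuniform distribution of full support. The following objects describe what stays hidden under $\sigma_C$. All words here have positive probability.

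- Two states of $C$ are *equivalent* if they generate the same law on words.
- A *fibre* is a set $K\cdot w$ of minimum cardinality, over all equivalence classes $K$ and words $w$.
- Words that return a fibre $X$ to itself permute it. Let $G^\circ_X$ consist of the quotients $gh^{-1}$ of permutations induced by two such words of equal length.
- The *blocks* of $X$ are the orbits of $\ker G^\circ_X$.

Appendix B.3 shows that $G^\circ_X$ is a group and that transitions preserve fibres and blocks.

For $q\in C$, fix a fibre $X$ containing $q$ and run $\sigma_C$ from $q$. After a word $w$ of length $t$, let $B_t$ be the block of $X\cdot w$ that contains $q\cdot w$. There is a period $d$ such that the laws of $B_t$ and the values $V_t(\{q\})$ all converge along multiples of $d$ (Appendix A).

**Definition 4.4.** With $k$ and $t$ ranging over multiples of $d$, put

$$
u_{\mathbf H}(q)=\sup_k\lim_{t\to\infty}\mathbb E\,V_k(B_t),
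\qquad
v_{\mathbf H}(j)=\sup_{s\equiv j\ (\mathrm{mod}\ d)}\ \max_\pi\ \mathbb E_\pi\,u_{\mathbf H}(q_s),
$$

where $u_{\mathbf H}=0$ outside end components.

**Assumption S.** For every depth there is an $\varepsilon>0$ such that, for all large $m$, threshold circuits of that depth need size $2^{m^\varepsilon}$ to decide whether a product of $m$ elements of $S_5$ is the identity.

**Theorem 4.5.** *Let $n\to\infty$ with $n\equiv j\pmod d$. Pair AC⁰ with trivial groups and TC⁰ with solvable groups.*

1. *For every $\varepsilon>0$, some family in the class has return at least $v_{\mathbf H}(j)-\varepsilon-o(1)$.*
2. *Every family in the class has return at most $v_{\mathbf H}(j)+o(1)$. This is unconditional for AC⁰ and holds for TC⁰ under Assumption S.*

**Proof idea.** A logarithmic window identifies the current fibre, and a product in a solvable group identifies the block. Conversely, every policy makes a long stay in one component, followed by a much shorter remainder. If the component is rigid, the position within the block is pseudorandom, and the remainder is too short to recover it by chain of thought. Appendix B.3 gives the details.

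## 5 From Transformers to Linear RNNs

Lu et al. recommend linear recurrence and note that it lacks a theoretical guarantee. We obtain one for its gated form, $x_t=\Lambda(u_t)x_{t-1}+b(u_t)$ with $\Lambda$ complex diagonal. Layers are joined by pointwise MLPs and skip connections.

**Corollary 5.1.** *Assume TC⁰ ≠ NC¹. Log-precision Transformers of constant depth and polynomial width fit a regular POMDP exactly when it is at level 1 or 2. In that case one fixed gated diagonal linear RNN is exactly optimal at all lengths. So is one fixed log-precision Transformer with averaging hard attention.*

*Proof.* Transformers lie in TC⁰, so fitting excludes level 3. Levels 1 and 2 have solvable controllers, since the clock is a cyclic counter. Theorem 2 of Petty et al. (2026) provides a fixed Transformer of the stated kind for the word problem of any solvable monoid.

By the Krohn–Rhodes theorem, a solvable automaton is simulated by a cascade of flip-flops and cyclic counters. Each factor is a scalar recurrence whose coefficient is zero or a root of unity. A parity counter and two alternately overwritten registers supply the one-step delays between factors. All intermediate values lie in finite sets, so MLPs compute the connecting maps exactly. ∎

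## 6 Examples

**Every $\mathcal M^L$ is at level 1.** Send completed or infeasible histories that are not bad to a sink $\top$. Let $\mathcal W$ consist of $\emptyset$ and all singletons other than $\{\bot\}$. Both actions are allowed except directly after #, where the correct action leads to $\top$. Thus every $f_x$ maps $\mathcal W$ into $\{\emptyset,\{\top\}\}$. Products and unions preserve this property.

**A penalty restores the hardness.** Change the rewards to $-1$ for playing *accept* before #, $-1$ for a wrong answer, and $0$ otherwise. An optimal agent must wait and then decide $L$. This *penalized game* is at level 2 for PARITY and at level 3 for the word problem of $S_5$.

**The shell game.** A ball starts under a known cup. Each time the agent waits, it observes a uniformly random permutation of the cups. It may lift a cup once, and it wins only by finding the ball at the last step. Waiting is a rigid component whose states are all equivalent. Theorem 4.5 gives the limiting success probabilities below, with Assumption S needed only for the TC⁰ entry 1/5.

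| Game | AC⁰ | TC⁰ | Unrestricted |
|---|---|---|---|
| Four cups | 1/4 | 1 | 1 |
| Five cups | 1/5 | 1/5 | 1 |
| Five cups, two equivalent ways to wait | 1 | 1 | 1 |

## 7 Conclusion

With finitely many beliefs, the obstacle for Transformers is a nonsolvable group that acts while the agent has no choice and whose outcome matters later.

These results concern representation and do not address training. The decision procedure is an exhaustive search, and we make no efficiency claim. Theorem 4.5 treats terminal rewards, and its TC⁰ upper bound uses an assumption stronger than TC⁰ ≠ NC¹. Corollary 5.1 uses input-dependent gates, which the original LRU lacks.

## A Additional Background

**Closure properties.** The class of $\mathbf H$-automata is closed under deleting transitions, adding a sink, and adding letters that act as constant maps.

It is also closed under cascades, in which a second automaton receives input determined by the current letter and the state of the first. Indeed, a word permuting a set of pairs permutes its first projection. The words fixing that projection pointwise permute each section through the second automaton. So the group is an extension of groups in $\mathbf H$.

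We use the following known results.

- **(F1)** The state of an aperiodic automaton is computable in AC⁰, and that of a solvable automaton in ACC⁰ ⊆ TC⁰ (Barrington & Thérien, 1988). Regular languages lie in NC¹. The word problem of each finite nonsolvable group is NC¹-complete under polynomial-length projections (Barrington, 1989).
- **(F2)** An AND/OR/NOT circuit of size $s$ and depth $D$ has Fourier weight at most $2s\,2^{-t^{1/D}/20}$ above degree $t$ (Linial et al., 1993).
- **(F3)** Consider a finite irreducible source whose next state is determined by its state and the emitted letter, and whose states generate distinct laws. Its current state can be estimated from the last $t$ letters with error probability $e^{-\Omega(t)}$ (Travers & Crutchfield, 2011). This holds from any starting state, since the stationary law has full support.
- **(F4)** In a finite MDP with only terminal rewards, the optimal $t$-step values converge along the multiples of some integer (Schweitzer & Federgruen, 1977). So do the laws of a finite Markov chain.
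- **(F5)** In a finite MDP, the expected number of non-staying actions is at most a constant $c_0$, uniformly over policies. This follows because collapsing the maximal end components and deleting their staying actions leaves no end component (de Alfaro, 1997).

For a test $D:G^m\to\{0,1\}$, let $p(h)$ be its acceptance probability on uniform tuples with product $h$. Its *bias* is $\Delta=\max_h|p(h)-p(1)|$.

**Lemma A.1.** *Fix a finite group $G$.*

1. *An AC⁰ test of size $m^{O(1)}$ has $\Delta\le2^{-m^\kappa}$ for large $m$, where $\kappa>0$ depends only on the depth.*
2. *If $G$ is perfect and $\Delta>0$, then a constant-depth threshold circuit of size $\mathrm{poly}(m/\Delta)$ with $D$-gates solves the length-$m$ word problem of a nonsolvable quotient of $G$.*

*Proof.* Replace $(g_i)$ by $(r_{i-1}^{-1}g_ir_i)$, with $r_0=r_m=1$ and the other $r_i$ uniform. This gives a uniform tuple with the same product.

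(1) Let $h$ have order $r$. Randomizing $(h^{\beta_i})$ shows that $\beta\mapsto p(h^{|\beta|})$ is an average of AC⁰ functions on $\{0,1\}^m$.

Let $\zeta\ne1$ be an $r$-th root of unity. The Fourier weight of $\zeta^{|\beta|}$ is distributed over degrees as $\mathrm{Bin}(m,|1-\zeta|^2/4)$, so its weight up to degree $\sqrt m$ is $e^{-\Omega(m)}$. By (F2) and Cauchy–Schwarz, $|\mathbb E\,p(h^{|\beta|})\zeta^{|\beta|}|\le2^{-m^{\kappa'}}$ for some $\kappa'>0$ depending only on the depth.

The residue of $|\beta|$ modulo $r$ is exponentially close to uniform. Hence all nontrivial Fourier coefficients of $i\mapsto p(h^i)$ on $\mathbb Z_r$ are $O(2^{-m^{\kappa'}})$, which proves the claim.

(2) Two consecutive values of $p$ differ by at least $\Delta/|G|$. Let $B$ be the set of elements above this gap. Given a tuple with product $g$, we test whether $agb\in B$, for all $a,b\in G$, by thresholding $\mathrm{poly}(m/\Delta)$ randomized calls. By Hoeffding's inequality and a union bound, one choice of random bits works for all inputs.

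This decides membership of $g$ in the normal subgroup $\{g:\ agb\in B\Leftrightarrow ab\in B\text{ for all }a,b\}$. That subgroup is proper because $\emptyset\ne B\ne G$. The quotient is nontrivial and perfect, hence nonsolvable. ∎

## B Theoretical Results

### B.1 Proof of Theorem 4.2: From Certificates to Controllers

**Lemma B.1.** *Let $T$ be a finite semigroup with a partial order compatible with multiplication. Suppose every $\mathbf H$-perfect subgroup has an upper bound in $T$. Let $T^1$ be $T$ with a new identity. For each $B\subseteq T$, some $\mathbf H$-automaton computes a map $\mu:B^*\to T^1$ such that*

$$\mu(\epsilon)=1,\qquad\mu(B^+)\subseteq T,\qquad\mu(w)b\le\mu(wb).$$

*Proof.* If $z$ bounds a subgroup with identity $e$, then so does $eze$. We use lexicographic induction on $(|T|,|B|)$. The case $B=\emptyset$ is trivial.

*Case 1: $|B|\ge2$ and $T^1b\ne T$ for some $b\in B$.* By the first remark, the semigroup $T^1b$ satisfies the hypothesis. Induction gives $\mu_{\rm out}$ for this semigroup, with all its elements as letters. It also gives $\mu_{\rm in}$ for $T$ with alphabet $B\setminus\{b\}$. For $w=v_1b\cdots v_kb\,v$, where $v_i$ and $v$ avoid $b$, put

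$$\mu(w)=\mu_{\rm out}\big(\mu_{\rm in}(v_1)b,\dots,\mu_{\rm in}(v_k)b\big)\,\mu_{\rm in}(v).$$

The inequality follows from that for $\mu_{\rm out}$ when the next letter is $b$, and from that for $\mu_{\rm in}$ otherwise. The automaton is a cascade whose first factor is reset by $b$.

*Case 2: otherwise.* Write $[w]$ for the product of $w$. We find $r\ge1$ and an idempotent $e$ with two properties: $[u]e=[u]$ for all $u\in B^r$, and the elements $eb=ebe$, $b\in B$, generate a group $G$ with identity $e$.

If $B=\{b\}$, take an idempotent power $e=b^r$. If $|B|\ge2$, distinct $b,b'\in B$ satisfy $b'\in Tb$ and $b\in Tb'$. Hence $b\in Tb$ and $Tb=T$. Every $b\in B$ therefore permutes $T$ by right multiplication. Take $r=1$ and let $e$ be an idempotent power of a letter, which is then a right identity of $T$.

Let $z$ be maximal among the upper bounds of $N=\ker G$ in $eTe$. Since $z^2\ge ze=z$, we have $z^2=z$. For $g\in N$ this gives $zg\le z$, and also $z=zg^{-1}g\le zg$. Thus $zg=z$.

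Put $\mu(w)=[w]$ for $|w|<r$, and $\mu(uv)=[u]z[v]$ for $|u|=r$. The required inequality is an equality except at length $r$, where it reads $[u]e\le[u]z$. The automaton stores $u$ and then tracks the coset $Ne[v]$ in $G/N\in\mathbf H$. ∎

**Lemma B.2 (Writing with actions).** *Suppose the transitions out of the forced states of an arena form an $\mathbf H$-automaton. Then some $\mathbf H$-controller has only plays that are paths of the arena from its initial state.*

*Proof.* Let the arena have $k$ states, and let $E>k$ be a large integer.

*Construction.* A controller state has a *core* and a nonempty binary *buffer*. The core consists of the arena state $p$, a counter modulo $E$, and $k$ *ghosts*. Each ghost is either dead or holds an arena state and a count in $\{0,\dots,2E-1\}$. Live ghosts follow the letters played, and die if the action is unavailable to them.

Give the cores distinct names $b_1\cdots b_\ell$ of equal length. The *codeword* of a core is $110\,b_10\,b_20\cdots b_\ell0$. In any concatenation of codewords, $11$ occurs only at the start of a codeword. Codewords have length $\lambda=O(k\log(kE))$, so we can choose $E\ge(4k+1)(2\lambda+1)$. The buffer is always a suffix of a codeword.

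If $p$ is forced, the controller plays its action. Each ghost leaving a free state increases its count, and dies if the count reaches $2E$.

If $p$ is free, there are two possibilities.

- *Probe.* If some action in $A(p)$ is unavailable to a live ghost, play the least such action.
- *Write.* Otherwise remove the first bit of the buffer, and play the least or second least action of $A(p)$ accordingly.

After a free step, reset all ghost counts and advance the counter. If the counter returns to zero, a new *epoch* begins, with one live ghost at each arena state. Finally, if the buffer is empty, load the codeword of the new core.

The controller starts with $p$ at the arena's initial state, and its plays are paths of the arena. Each epoch has $E$ free steps. At most $k$ of them are probes, because each probe kills a ghost.

*Claim. Two runs of the controller on the same infinite word eventually coincide if one of them has infinitely many free steps.*

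At the start of an epoch of either run, one ghost sits at the arena state of the other run. It follows that run and can die only through its count.

The other run cannot be forced throughout the epoch. If it were, this ghost would survive and all $E$ free steps would be probes. So both runs have infinitely many free steps.

The ghost therefore never dies. Its death would require $2E$ free steps of the other run while the first run is forced, and those steps include a whole epoch of the other run.

Once both runs have begun an epoch, consider a step that is free for at least one and is a probe for neither. Let their arena states be $p$ and $p'$, with $p$ free. Then $A(p)\subseteq A(p')$, so $p'$ is free, and the reverse inclusion follows. Thus both runs write, and they write the same bit.

Take $E$ consecutive steps among those that are free for at least one run. They meet at most two epochs of each run, so at most $4k$ are probes. Hence $2\lambda$ consecutive ones are common writes.

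At one of the first $\lambda$ of these writes, the first run reloads its buffer. It then writes a complete codeword. The second run writes the same bits, so the marker $11$ shows that it reloaded at the same step with the same codeword. At that step the two cores and buffers agree. This proves the claim.

Now let a word $w$ permute a set $C$ of at least two controller states. Runs on $www\cdots$ from distinct states of $C$ never coincide, and each returns periodically to its start. By the claim, all their steps are forced.

On forced steps, $p$ follows an $\mathbf H$-automaton, while the counter and buffer stay constant. Each ghost also follows an $\mathbf H$-automaton. Indeed, a word permuting a set of live ghost states preserves the sum of their counts, so it uses only forced arena transitions. The closure properties put the group of $C$ in $\mathbf H$. ∎

**The controller.** Let $\mathcal W$ be an $\mathbf H$-certificate. Every $Y\in\mathcal W$ has an allowed action, since otherwise $Yf_x=Y\cdot x\notin\mathcal W$ for some $x$. Apply Lemma B.1 to $\mathrm{Sat}_{\mathbf H}(\mathcal W)$, ordered by pointwise inclusion, with alphabet $F_d$.

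We build a clocked arena. Its state stores:

- a set $X\in\mathcal W$;
- the clock reading $\theta\in\mathbb Z_d$ at the last restart, and the latest reading $\tau$;
- the last $d$ letters;
- a state $\xi$ of the automaton for $\mu$, with output $\mu(\xi)$.

Initially $X=\{q_0\}$, $\theta=\tau=0$, and $\xi$ is initial. Let $v$ be the last $(\tau-\theta)\bmod d$ letters, and put $Y=X\mu(\xi)f_v$. Then $Y\in\mathcal W$. The available actions are those allowed at $Y$.

Every step updates $\tau$ and the stored letters. A free step with letter $x$ restarts the arena with $X=Y\cdot x$, $\theta=\tau$ and $\xi$ initial. After a forced step with $\tau=\theta$, the map $f_w$ of the last $d$ letters $w$ is fed to $\xi$.

When the clock is correct, $Y$ always contains the true state. This is clear at a restart. At a forced step, the new $Y$ contains $Yf_x=Y\cdot x$ by the inequality for $\mu$. So $\bot$ is never reached.

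The forced transitions are part of a cascade of constant registers, a shift register and the automaton for $\mu$. Lemma B.2 therefore gives an optimal clocked $\mathbf H$-controller. For solvable groups, a cyclic counter replaces the clock. The circuit upper bounds follow from (F1).

### B.2 Proof of Theorem 4.2: From Policies to Certificates

**Lemma B.3.** *Suppose there is no $\mathbf H$-certificate. Then there is a constant $c$ with the following property. Let $m\ge2$, and let $\pi$ be a randomized policy under which each bad word of length at most $m^c$ is a play with probability at most $m^{-c}$. Then for some $\mathbf H$-perfect group $G$ of order at most $c$, and some setting of the random bits of $\pi$, a test of the form*

$$(g_1,\dots,g_m)\mapsto\big[\,y\,u_{1,g_1}\cdots u_{m,g_m}\,z\text{ is a play}\,\big]$$

*has bias greater than $m^{-c}$. Here $y$, $z$ and $u_{i,g}$ are fixed words, $|u_{i,g}|$ does not depend on $g$, and the total length is at most $m^c$.*

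*Proof.* We assume that all such tests have bias at most $m^{-c}$ and construct a certificate.

*Parameters.* The *height* of $f\in\mathrm{Sat}_{\mathbf H}(\mathcal W)$ is the least depth of an expression building it from $F_d$ by binary products and unions of $\mathbf H$-perfect subgroups. Let $\Lambda$ be the maximum of $d\,m^{\mathrm{height}(f)}$ over the finitely many pairs $(\mathcal W,f)$. Put

$$J=2^{|Q|},\qquad L=J\Lambda,\qquad\delta_j=(2|A|\Lambda)^{-j},\qquad\eta=\frac{\delta_J}{2L+2}.$$

Choose $c$, independently of $m$, so that $m^c\ge\max(L,1/\eta)$ and $c$ bounds the sizes of all the semigroups $\mathrm{Sat}_{\mathbf H}(\mathcal W)$.

*The family.* Random words below have fixed length and are independent of $\pi$ and of one another. Let $\langle U\rangle$ be the probability that $U$ is a play. Define the *risk*

$$\rho(U,X)=\max\{\langle Uz\rangle:\ |Uz|\le L,\ \bot\in X\cdot z\},$$

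with $\max\emptyset=0$. It is convex in the law of $U$, and the risk of a union of sets is the maximum of their risks.

Let $\mathcal W_j$ consist of the sets $X$ for which some $U$ satisfies

$$|U|\le j\Lambda,\qquad\langle U\rangle\ge\delta_j,\qquad\rho(U,X)\le(|U|+1)\eta .$$

These families are closed under subsets and increase with $j$. The empty word shows that $\{q_0\}\in\mathcal W_0$. For $j\le J$, no member contains $\bot$, since that would give $\rho(U,X)\ge\langle U\rangle>(L+1)\eta$.

By counting, $\mathcal W_j=\mathcal W_{j+1}$ for some $j<J$. Call this family $\mathcal W$, and define $f_x$ and $d$ from it.

*Realizers.* A nonempty random word $V$ *realizes* a map $f$ if the following hold for all $X$ and all $U$ with $|UV|\le(j+1)\Lambda$.

- **(R1)** $\rho(UV,Xf)\le\rho(U,X)+(|V|-1)\eta$.
- **(R2)** If $Xf\ne\emptyset$ and $\rho(U,X)\le(|U|+1)\eta$, then $\langle UV\rangle\ge\langle U\rangle-|V||A|\delta_{j+1}$.

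The letter $x=(a,o)$ realizes $f_x$. Property (R1) holds because $Xf_x\subseteq X\cdot x$.

For (R2), each $a'\ne a$ is disallowed at $X$, so $X\cdot(a',o')\notin\mathcal W_{j+1}$ for some $o'$. The word $U(a',o')$ meets the length and risk conditions for that set. Hence $\langle U(a',o')\rangle<\delta_{j+1}$. This is the probability that $U$ is a play and the next action is $a'$. Summing over $a'$ gives (R2).

A concatenation of $i$ realizers, of total length $\ell$, realizes the product of their maps. The increment in (R1) is at most $(\ell-i)\eta$. For (R2), all intermediate sets are nonempty because the maps fix $\emptyset$, and (R1) maintains the risk condition. Mixtures of equal-length realizers of one map obey the same bounds.

We now show by induction on height that each $f\in\mathrm{Sat}_{\mathbf H}(\mathcal W)$ has a realizer of every length $\ell\ge d\,m^{\mathrm{height}(f)}$ divisible by $d$. For $f\in F_d$, use $F_\ell=F_d$. For a product, split the length.

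For $f=\bigcup G$, split $\ell$ into $m$ admissible lengths, and take a realizer $V_{i,g}$ of each $g\in G$ at the $i$-th length. For $h\in G$, put $V_h=V_{1,g_1}\cdots V_{m,g_m}$, where the tuple is uniform with product $h$. Then $V_h$ realizes $h$ with increment $(\ell-m)\eta$.

Let $e$ be the identity of $G$. Condition on $U$, on all $V_{i,g}$, and on the bits of $\pi$. The assumption on tests then gives $|\langle UV_ez\rangle-\langle UV_hz\rangle|\le\eta$ whenever $|UV_ez|\le L$. Therefore

$$\rho(UV_e,Xf)=\max_h\rho(UV_e,Xh)\le\rho(U,X)+(\ell-m+1)\eta ,$$

which implies (R1). If $Xf\ne\emptyset$, then $Xe\ne\emptyset$, because $h=eh$ for every $h\in G$. So (R2) for $e$ gives (R2) for $f$. Thus $V_e$ realizes $f$.

*Closure.* Let $U$ witness $X\in\mathcal W_j$. Let $f$ be a letter map or an element of $\mathrm{Sat}_{\mathbf H}(\mathcal W)$, with a realizer $V$ of length at most $\Lambda$. If $Xf=\emptyset$, then $Xf\in\mathcal W$. Otherwise

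$$\langle UV\rangle\ge\delta_j-\Lambda|A|\delta_{j+1}=\delta_j/2\ge\delta_{j+1},\qquad\rho(UV,Xf)\le(|UV|+1)\eta .$$

Hence $Xf\in\mathcal W_{j+1}=\mathcal W$. So $\mathcal W$ is a certificate, a contradiction. ∎

**Completing the proof.** Take a fitting family with error $n^{-\varepsilon}$. Apply Lemma B.3 at horizon $n=m^{c'}$, for an integer $c'\ge\max(c,c/\varepsilon)$. The resulting test is a conjunction of polynomially many evaluations of the policy.

Without an aperiodic certificate, Lemma A.1(1) shows that the family is not in AC⁰. Without a solvable certificate, Lemma A.1(2) and (F1) give NC¹-hardness. The group may depend on $m$, but it comes from a finite list.

An optimal policy in NC¹ always exists, because the game of avoiding $\bot$ has a positional winning strategy on $Q$. Finally, all candidate families $\mathcal W$ and their closures can be enumerated, so the level is computable. ∎

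### B.3 Proof of Theorem 4.5

**Step 1: Fibres and blocks.** Fix a maximal end component $C$. Transitions under $\sigma_C$ preserve equivalence. By minimality, they map fibres bijectively onto fibres. All states of a fibre generate the same law, so the fibres form a Markov chain. Every state lies in a fibre, because the chain on $C$ is irreducible.

Fix a fibre $X_*=K_*\cdot w_*$. Any fibre can be driven into $K_*$, after which $w_*$ maps it onto $X_*$. Thus the fibre chain is irreducible.

Let $G$ be the group induced by loops at $X_*$, and let $G_\ell$ be the set induced by loops of length $\ell$. Choose $\ell\ge1$ with $|G_\ell|$ maximal. By appending a loop, we may assume $1\in G_\ell$. Then $G_\ell\subseteq G_\ell G_\ell\subseteq G_{2\ell}$, so $G_\ell$ is a subgroup.

For $g\in G_{\ell'}$, maximality gives $gG_\ell=G_{\ell+\ell'}=G_\ell g$. Hence $G_\ell$ is normal, the coset of a loop depends only on its length, and $G/G_\ell$ is abelian. In particular $G_\ell=G^\circ_{X_*}$.

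Identify each fibre with $X_*$ along a fixed word, using the empty word for $X_*$ itself. Every transition then carries a label in $G$. The subgroup $N=\ker G_\ell$ is normal in $G$, so transitions map blocks to blocks.

**Step 2: Attaining the value.** Choose a constant $s\equiv j$ and an $s$-step policy that come within $\varepsilon/2$ of $v_{\mathbf H}(j)$. Suppose it ends at $q\in C$. Choose a constant $k$ that comes within $\varepsilon/2$ of the supremum defining $u_{\mathbf H}(q)$. Follow $\sigma_C$ for $t=n-s-k$ steps, and then play optimally for the uniform law on $B_t$.

We show that circuits can do this. By (F3), windows of length $O(\log n)$ identify the equivalence class at all times, with probability $1-o(1)$. With the same probability, every stretch of a suitable length $O(\log n)$ contains a visit to $K_*$ followed by $w_*$. Such a visit determines the fibre from then on.

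So the current fibre is given by a polynomial-size lookup table on the last $O(\log n)$ letters. During the first $O(\log n)$ steps it is computed directly. The fibre determines the action distribution of $\sigma_C$, which we sample to accuracy $n^{-2}$. The resulting policy can be coupled with $\sigma_C$ up to the first error, so the two agree with probability $1-o(1)$.

The block is determined by the fibre and the product of the labels modulo $N$. For trivial groups, $N=G_\ell$, and this coset depends only on the endpoints and length of the path. For solvable groups, $G/N$ is solvable, so (F1) applies.

It remains to check that the true state is nearly uniform on $B_t$. Choose loops $u_\nu$ of length $\ell$ inducing each $\nu\in N$. The $\ell$-step law from $X_*$ is a mixture that gives positive weight to a uniformly chosen $u_\nu$. Generate the path by using this mixture whenever it is at $X_*$ with at least $\ell$ steps left. Call each use of the uniform component a *slot*.

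With probability $1-o(1)$ there are at least $m=\lfloor\sqrt t\rfloor$ slots. Condition on everything except the choices in the first $m$ slots. The word then has the form

$$w=y_0\,u_{\nu_1}\,y_1\cdots u_{\nu_m}\,y_m,\tag{1}$$

with independent uniform $\nu_i\in N$. Its label is $\nu_1'\cdots\nu_m'\gamma$, where $\gamma$ is fixed and each $\nu_i'$ is $\nu_i$ conjugated by a fixed element. Under this conditioning, $B_t$ is fixed and the true state is uniform on it. This proves part 1.

**Step 3: Bounding the value.** By fixing random bits, we may assume that the family is deterministic.

There is a $\kappa>0$ such that every polynomial-size test on $N^m$, of depth at most the family's depth plus a fixed constant, has bias at most $2^{-m^\kappa}$ for large $m$. For AC⁰ this is Lemma A.1(1). For TC⁰ it follows from Lemma A.1(2), (F1) and Assumption S.

Fix an integer $J$. For $0\le i\le J$, let $L_i$ be $n^{(\kappa/4)^i}$ rounded down to a multiple of $d$, where we take $\kappa<1$. By (F5), one of the intervals $[n-L_i,n-L_{i+1})$ contains a non-staying action with probability at most $c_0/J$.

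For that interval put $s=n-L_i$, $k=L_{i+1}$ and $t=L_i-k$. Condition on the history $y$ at time $s$, and let $q$ be its state. If $q$ lies outside all end components, a non-staying action occurs at once. So let $q\in C$.

*Suppose $C$ is not rigid.* The exceptional state of $\sigma_C$ is equivalent to no other state, so fibres are singletons. Let $V_\infty$ be the limit of the single-state values along multiples of $d$.

From any state $p$ reached from $q$ under $\sigma_C$ in a multiple of $d$ steps, $\sigma_C$ almost surely returns to $q$ at a multiple of $d$. Hence $V_\infty(p)\ge V_\infty(q)$, and so $u_{\mathbf H}(q)\ge V_\infty(q)$. The conditional return is at most $V_{L_i}(\{q\})\le u_{\mathbf H}(q)+o(1)$.

*Suppose $C$ is rigid.* For $p\in C$ and $|w|=t$, define

$$\Phi_p(w)=\sum_{z\in\Sigma^k}P(z\mid p)\,R(p\cdot z)\,[\,ywz\text{ is a play}\,].$$

Here $P(z\mid p)$ is the probability of the observations of $z$ given its actions, and terms of probability zero are omitted. The part of the conditional return that comes from staying throughout the interval is $\mathbb E\,\Phi_{q\cdot w}(w)$, where $w$ is generated by $\sigma_C$.

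Condition as in (1). The state $q\cdot w$ is a function of $\nu'_1\cdots\nu'_m$. Each indicator in $\Phi_p$ is a constant-depth test on $(\nu_i')$ of size $n^{O(1)}=m^{O(1)}$. Replacing $q\cdot w$ by an independent uniform element of $B_t$ therefore changes the expectation by at most $2|\Sigma|^k2^{-m^\kappa}$. This is $o(1)$, since $k=O(m^{\kappa/2})$.

For fixed $w$, the average of $\Phi_p(w)$ over $p\in B_t$ is either zero or the return of one $k$-step policy from a hidden uniform start. It is therefore at most $V_k(B_t)$. The contribution of staying is at most $\mathbb E\,V_k(B_t)+o(1)$. This is at most $u_{\mathbf H}(q)+o(1)$ uniformly in $k$, because the law of $B_t$ converges.

Altogether, the return is at most

$$\mathbb E\,u_{\mathbf H}(q_s)+c_0/J+o(1)\le v_{\mathbf H}(j)+c_0/J+o(1).$$

Since $J$ was arbitrary, part 2 follows. ∎

### B.4 Proof of Proposition 4.3

It is undecidable whether a rational probabilistic automaton accepts some word with probability greater than $1/2$ (Paz, 1971). Given such an automaton, let the POMDP display random letters until it displays #. Its hidden state follows the automaton, and actions have no effect during this phase.

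After #, *reject* pays $1/2$ and ends the episode. The action *accept* pays $1$ if the hidden state is accepting and $0$ otherwise. It then starts the penalized game of Section 6 for the word problem of $S_5$, whose optimal value is $0$.

If no word is accepted with probability greater than $1/2$, always rejecting is optimal. Otherwise each optimal policy enters the penalized game after some fixed history. Hardwiring that history turns its circuits into circuits for the word problem of $S_5$. That problem is not in AC⁰, and it is not in TC⁰ unless TC⁰ = NC¹. ∎
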